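# Matching Optimizer Scaling Laws on One Irreversible Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one training run, which may switch optimizers but never undo a step, do as well as the best optimizer would have done with the same budget? The existing guarantee concerns strongly convex quadratics and budgets long enough to fit the objective and forget early mistakes. We answer the question for general convex objectives and stable preconditioned gradient methods, with no contraction, excitation, or dependence on dimension.

For exact gradients, we give a deterministic router that needs no tuning. Suppose some sequence of optimizers, even one chosen with full knowledge of the objective, lies $\ell_t$ above its final loss before step $t$. After $B$ steps, the router's terminal regret against it is

$$O\Big(\tfrac1B\big(\textstyle\sum_{t\le B}\sqrt{\ell_t/t}\,\log(eB/t)\big)^2\Big),$$

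whatever the number $K$ of candidates. For $K\ge B$, a lower bound matches this expression for every curve $\ell$. A scaling law $t^{-\alpha}$ can therefore be matched within a constant factor if and only if $\alpha<1$. For $\alpha>1$, no router beats order $1/B$, even with two candidates.

For stochastic gradients, a router that blends the candidates' updates attains the same rates, up to logarithms, down to the noise floor of the best candidate. Without blending, that floor can be multiplied by order $K$.

## 1 Introduction

Anonymous (2027) asks how to select an optimizer during the only training run one can afford. In that formulation, a *router* sees each gradient and decides which candidate consumes it. The router is judged against the loss that the best candidate actually reaches with the same budget, which can be far below its worst-case bound.

That paper proves terminal regret $\widetilde O(B^{-1/2})$ on strongly convex quadratics. Its routers first fit the objective, which takes more steps than there are parameters, and then rely on contraction to erase the damage. Large models are trained in a different regime. They have more parameters than steps, and the loss is still falling, roughly as a power law, when the budget ends (Hoffmann et al., 2022). A wrong step may then never be forgotten. So we ask: *which loss curves can one irreversible run match?*

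**Contributions.**

1. **A guarantee without forgetting.** The advance-or-retrace router (AR) competes with the actual loss curves of all $K^B$ switching schedules at once. Its bound involves neither $K$ nor the dimension (Theorem 1).
2. **The exact price of irreversibility.** For every curve, this bound is optimal up to a universal constant, logarithms included (Theorem 2). Power laws have a sharp threshold at exponent one (Corollary 1).
3. **Stochastic gradients.** A blending router tolerates noise with state-dependent covariance and pays only logarithmic factors (Theorem 3). A router that applies one whole update at a time can be forced to pay a factor $K$ (Proposition 2).

**Scope.** Objectives are convex, and candidates have no momentum. Theorems 1 and 2 use exact gradients. The results do not contain those of Anonymous (2027), which allow linear optimizer memory on quadratics.

## 2 Related work

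**Optimizer switching.** Greedy Alignment selects the update best aligned with the gradient and has a one-step descent bound (Lee & Lee, 2025). Richman & Wüthrich (2026) study tournaments between model copies empirically.

**Adapting to several geometries.** Online learners can attain the best of several regret bounds (Foster et al., 2017; Cutkosky, 2019). Online scaling competes with a fixed preconditioner evaluated at the learner's own iterates (Gao et al., 2024; Zhang et al., 2026). The closest result is by Martínez-Rubio & Orabona (2026). Their greedy choice among steepest-descent steps attains the best bound expressed in level-set diameters. Their accelerated method attains the best $\widetilde O(B^{-2})$ bound in the initial distance, but its moves are not portfolio steps, so it is not a router. None of these results uses the loss curve of a candidate's own run.

**Greedy approximation.** With rank-one candidates, greedy routing is matching pursuit. Its worst-case squared error decays only like $B^{-0.36\ldots}$ (Klusowski & Siegel, 2023). Rescaling or refitting earlier coefficients restores the rate $1/B$ (Barron et al., 2008; Mukherjee et al., 2013; Petrova, 2015), but a router can do neither. AR recovers this rate, up to $\log^2B$, through the selection rule alone. It borrows the alternation of forward and backward steps from Zhao & Yu (2007), and the split in Eq. (6) from Mukherjee et al. (2013).

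*Table 1: Closest guarantees.*

| Work | Objective | Benchmark |
|---|---|---|
| Anonymous (2027) | quadratic, with contraction and excitation | actual loss of the best fixed optimizer |
| Gao et al. (2024) | smooth convex | best preconditioner at the learner's iterates |
| Martínez-Rubio & Orabona (2026) | smooth convex | best worst-case bound |
| This work | smooth convex | actual curve of any schedule (any fixed optimizer under noise) |

## 3 Routing on a single trajectory

**Protocol.** The portfolio consists of positive semidefinite matrices $P_1,\dots,P_K$, which need not commute. At step $q=0,\dots,B-1$, the router observes a gradient $g_q$ at $x_q\in\mathbb R^d$. A *hard* router then picks $i_q$ and sets
$$x_{q+1}=x_q-P_{i_q}g_q .$$
A *soft* router may replace $P_{i_q}$ by any blend $\sum_i w_iP_i$ with $w_i\ge0$ and $\sum_iw_i\le1$. No other moves or queries are allowed.

**Benchmark.** A *schedule* is any sequence $j_1,\dots,j_B\in[K]$. With exact gradients, its path is $y_0=x_0$ and $y_t=y_{t-1}-P_{j_t}\nabla f(y_{t-1})$. A fixed optimizer is a constant schedule; under noise, it uses the noisy oracle. The terminal regret is $\mathbb Ef(x_B)-\mathbb Ef(y_B)$.

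### 3.1 Convex objectives and preconditioned optimizers

Write $\langle u,v\rangle_i=u^\top P_iv$, $\|v\|_i^2=\langle v,v\rangle_i$, and $f^\star=\inf f$. Let $\mathcal F_q$ be the history before $g_q$ is revealed.

**Assumption 1.**

(i) *Convexity.* $f$ is convex and differentiable.

(ii) *Stability.* For all $x,v,i$,
$$f(x-P_iv)\le f(x)-\langle\nabla f(x),v\rangle_i+\tfrac12\|v\|_i^2. \tag{1}$$

(iii) *Noise.* On every history, $g_q=\nabla f(x_q)+\xi_q$ with $\mathbb E[\xi_q\mid\mathcal F_q]=0$ and $\|\xi_q\|_i\le\sigma_i$ for all $i$. Gradients are *exact* if $\xi_q=0$.

For gradient descent on an $L$-smooth function, (ii) holds for stepsizes up to $1/L$. Even under these conditions, a single wrong step can be very costly.

**Proposition 1 (One wrong step).** *For every $B$ and every randomized hard router, there is a strongly convex quadratic on $\mathbb R^2$, with two stable optimizers and exact gradients, such that one optimizer has excess loss at most $(2B)^{-2t}$ after $t$ steps, while $\mathbb Ef(x_B)-f^\star\ge1/(32B)$.*

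## 4 Methods and guarantees

**Advance or retrace.** AR stores the sum $u_i$ of the gradients that optimizer $i$ has consumed, so that $x=x_0-\sum_iP_iu_i$. It also stores weights $w_i$. With the convention $0/0=0$, put
$$W=\sum_iw_i,\qquad \Phi=\sum_i\frac{\|u_i\|_i^2}{2w_i},\qquad \rho=\sqrt{2W\Phi}.$$
The number $\rho$ bounds how far the run has moved. When the gradient is large relative to $\rho/W$, AR is greedy. Otherwise it reuses the optimizer whose descent step best cancels its own earlier movement.

> **Algorithm 1: AR.** Start with all $u_i=0$ and $w_i=0$. At each step, observe $g$ and compute $a=\max_i\|g\|_i$.
>
> 1. **Advance** if $Wa\ge10\rho$. Choose $i$ with $\|g\|_i=a$, and add $2$ to $w_i$.
> 2. **Retrace** otherwise. Among indices with $w_i>0$, choose $i$ minimizing $\langle g,u_i\rangle_i/w_i$. Multiply all weights by $1+1/W$.
> 3. In either case, set $x\leftarrow x-P_ig$ and $u_i\leftarrow u_i+g$.

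**Double, then commit.** Under noise, the soft router DTC raises an optimizer's weight only after enough gradient has accumulated in that optimizer's norm. Its inputs are $B\ge2$, the bounds $\sigma_i$, and a positive bound $F\ge f(x_0)-f^\star$. Put $T=\lfloor B/2\rfloor$ and $\varepsilon=10^{-6}$, and define the damped matrices
$$P_i^\lambda=\min\{1,\ \varepsilon^2\lambda^2/(T\sigma_i^2)\}\,P_i .$$

> **Algorithm 2: DTC.** Start with radius $\lambda=\sqrt F/\varepsilon$, weights $w_i=1/(8K)$, and sums $S_i=0$. Write $M=\sum_iw_iP_i^\lambda$.
>
> 1. **Learn** for $T$ steps. At each step:
>    - Set $x\leftarrow x-Mg$, and add $g$ to every $S_i$.
>    - For each $i$ with $S_i^\top P_i^\lambda S_i\ge\lambda^2$, double $w_i$ and clear $S_i$.
>    - If now $\sum_iw_i>1$ (an *overflow*), multiply $\lambda$ by $300$, replace each $w_i$ by $(w_i+1/K)/8$, and clear all sums.
> 2. **Commit.** Freeze $M$. When $k$ steps remain, set $x\leftarrow x-\frac{k}{B-T}Mg$.

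**Computational cost.** Each step uses one gradient and one product $P_ig$ per candidate. AR stores $O(\min\{K,B\})$ vectors, and DTC stores $O(K)$.

### 4.1 Main results

For a curve $\ell_1\ge\dots\ge\ell_B\ge0$, define its *price*
$$\Pi_B(\ell)=\frac1B\Big(\sum_{t=1}^B\sqrt{\frac{\ell_t}{t}}\,\log\frac{eB}{t}\Big)^2 .$$
Let $\Pi_{B,K}(\ell)$ be the same expression with the logarithm replaced by $\Lambda_t=\log(e\min\{B/t,K\})$. The two agree when $K\ge B$. Below, $c$ and $C$ are positive universal constants.

**Theorem 1 (Competing with every schedule).** *Under Assumption 1 with exact gradients, for every $B$ and every schedule, AR satisfies*
$$\boxed{f(x_B)-f(y_B)\le1000\,\Pi_B(\ell),\qquad \ell_t=f(y_{t-1})-f(y_B).} \tag{2}$$
*Moreover, for every point $y=x_0-\sum_iP_ih_i$,*
$$f(x_B)-f(y)\le\frac{250\log^2(eB)}{B}\Big(\sum_i\|h_i\|_i\Big)^2. \tag{3}$$

**Theorem 2 (The price is necessary for every curve).** *Let $B\ge400$, $K\ge2$, and $\ell_1\ge\dots\ge\ell_B\ge0$. Take $P_i=e_ie_i^\top$ on $\mathbb R^K$, $x_0=0$, and exact gradients. Consider any randomized soft router, which may know $B$ and $\ell$ and may also observe function values. There are an $f$ satisfying Assumption 1 with $\min f=0$, and a fixed optimizer with $f(y_{t-1})\le\ell_t+0.9^t\ell_1$ for all $t\le B$, such that*
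$$\boxed{\mathbb Ef(x_B)-f(y_B)\ge c\,\Pi_{B,K}(\ell).} \tag{4}$$

Adding $0.9^t\ell_1$ to a curve changes its price by at most a constant factor. Hence (2) and (4) match for $K\ge B$.

**Theorem 3 (Stochastic gradients).** *Let Assumption 1 hold. For every fixed optimizer $i$ and every nonincreasing $\ell$ with $\mathbb Ef(y_{t-1})-f^\star\le\ell_t$ for $t\le B$, DTC satisfies*
$$\mathbb Ef(x_B)-f^\star\le C\left[\frac FB+\frac{\log^2(eK)}{B}\Big(\sum_{t=1}^B\sqrt{\frac{\ell_t}t}\Big)^2+\sigma_i^2\log^2(KB)\right]. \tag{5}$$

**Corollary 1 (Which scaling laws can be matched).** *Fix $\alpha>0$, $B\ge400$, and $K\ge2$, and put $\Lambda=\log(e\min\{B,K\})$. Consider all instances of Assumption 1 with exact gradients in which some fixed optimizer has $f(y_{t-1})-f^\star\le t^{-\alpha}$ for $t\le B$. Up to factors depending only on $\alpha$, the minimax value of $\mathbb Ef(x_B)-f^\star$ over soft routers is*
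$$B^{-\alpha}\ \ (\alpha<1),\qquad \frac{\Lambda^2\log^2B}{B}\ \ (\alpha=1),\qquad \frac{\Lambda^2}{B}\ \ (\alpha>1).$$
*The hard router AR attains this value whenever $\alpha<1$ or $K\ge B$.*

**Discussion.** An A/B test that divides the budget evenly guarantees order $(B/K)^{-\alpha}$. For $\alpha<1$, routing removes the factor $K^\alpha$. For $\alpha>1$ and $K=2$, the A/B test beats every router by a power of $B$. The barrier therefore comes from the inability to go back.

By Cauchy–Schwarz, $\Pi_B(\ell)\le\log^3(eB)\cdot\frac1B\sum_t\ell_t$. So AR's regret is $O(\log^3B)$ times the gap between the schedule's average loss and its final loss. Theorem 2 with $\ell_t=1/t$ shows that the exponent $3$ is optimal.

The proof of Theorem 1 applies unchanged to compact infinite portfolios. If $f$ is $1$-smooth in some norm, every matrix $vv^\top$ with $\|v\|\le1$ is stable, and steepest descent in that norm is a schedule of such matrices. Sign descent and spectral descent are thus covered, provided the router may reuse earlier update directions.

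Only the benchmark's own noise level enters (5). On a strongly convex quadratic with $P_i\succ0$ and fixed noise covariance, that optimizer's stationary excess loss is at least $\frac14\mathbb E\|\xi\|_i^2$. For $\ell_t=At^{-\alpha}+\sigma_i^2$ with $\alpha<1$, and $F=\ell_1$, Eq. (5) gives $O_\alpha(\ell_B\log^2(KB))$. Blending is needed for such a bound.

**Proposition 2 (Hard routing accumulates noise).** *Let $K\ge2$ and $\sigma>0$. For every $B$ and every randomized hard router, there is an instance of Assumption 1 with all $\sigma_i=\sigma$ and $f^\star=0$ such that $\mathbb Ef(x_B)\ge K\sigma^2/8$, while one fixed optimizer has $f(y_{t-1})\le\sigma^2+K\sigma^2\mathbf 1[t\le K^2]$.*

For $B=K^3$, DTC has loss $O(\sigma^2\log^2K)$ on these instances.

**Proof sketch.** A schedule with curve $\ell$ travels at most $2\sum_{s\le t}\sqrt{\ell_s/s}$ by time $t$. AR's potential shows that the router's displacement grows by about this much each time $t$ doubles. Summing over doublings gives $\sqrt{B\Pi_B}$. The lower bound forces the same waste. It reveals the best optimizer's identity one bit at a time, each bit just after the router has moved. A last, very flat term penalizes the wasted movement and makes it too slow to reverse.

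## 5 Limitations and Conclusion

The guarantees need convexity and stable candidates, and they omit momentum. The constants are large, especially for DTC, which also needs noise bounds. We report no experiments. For $K<B$, we determine the minimax order for soft routers and power laws, but not for all curves. We do not know whether the logarithms in the noise term are optimal.

Within this scope, one run can replace the A/B test whenever the best loss curve is a power law slower than $1/t$, and in general it cannot when the power law is faster.

## A Full proofs

### A.1 Potential growth and proof of Theorem 1

By (1), an exact step with optimizer $i$ lowers $f$ by at least $\frac12\|g\|_i^2$. Fix a reference level $f^\circ$, and define
$$\Delta=f(x)-f^\circ,\qquad E=W(\Phi+\Delta)=\tfrac12\rho^2+W\Delta .$$
Subscript $t$ denotes the value after $t$ steps, so $E_0=0$. The first step advances, and each later step raises $W$ by one or two. Hence $W_t\ge t+1$ for $t\ge1$.

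**Lemma 1 (One routing step).** *Suppose $y=x_0-\sum_iP_ih_i$ satisfies $\sum_i\|h_i\|_i\le R$ and $f(y)-f^\circ\le\delta$, where $\delta\ge0$. Then*
$$E_t\le E_{t-1}+2\delta+\frac{25R^2+10R\rho_{t-1}}{t}.$$

*Proof.* Unsubscripted quantities refer to the state before step $t$. Put $\beta=\langle g,x-x_0\rangle=-\sum_i\langle g,u_i\rangle_i$. Cauchy–Schwarz gives $\beta\le a\sum_i\|u_i\|_i\le a\rho$. Convexity gives
$$\Delta\le\delta+\langle g,x-y\rangle\le\delta+\beta+aR. \tag{6}$$

*Advance.* Since
$$\frac{\|u_i+g\|_i^2}{w_i+2}\le\frac{\|u_i\|_i^2}{w_i}+\frac{a^2}{2},$$
$\Phi$ rises by at most $a^2/4$. Also $\Delta$ falls by at least $a^2/2$. Therefore
$$E_t\le(W+2)(\Phi+\Delta-a^2/4)=E+2\Phi+2\Delta-(W+2)a^2/4 .$$
The test $\rho\le Wa/10$ gives $2\Phi\le Wa^2/100$ and $2\beta\le Wa^2/5$. With (6),
$$E_t-E\le2\delta+2aR-\frac{(W+2)a^2}{25}\le2\delta+\frac{25R^2}{W+2},$$
and $W+2\ge t$.

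*Retrace.* Here $t\ge2$, so $W\ge t$. The average of $\langle g,u_i\rangle_i/w_i$ with weights $w_i/W$ is $-\beta/W$. Every positive weight is at least $2$. So at the old weights, the chosen step changes $\Phi$ by at most $-\beta/W+\|g\|_i^2/4$. The decrease in $f$ absorbs the last term, and $E$ changes by at most $-\beta$.

Rescaling the weights preserves $W\Phi$ and raises $W$ by one. This adds $\Delta_t\le\Delta$ to $E$. By (6) and $a<10\rho/W$,
$$E_t-E\le\Delta-\beta\le\delta+10R\rho/W. \qquad\square$$

The next lemma is a classical inequality of Copson–Stechkin type. Put $r_t=\sum_{s\le t}\sqrt{\ell_s/s}$.

**Lemma 2 (The curve bounds the path length).** *For a schedule with $\ell$ as in (2), the numbers $c_u=\|\nabla f(y_{u-1})\|_{j_u}$ satisfy $\sum_{u\le t}c_u\le2r_t$.*

*Proof.* Descent gives $\sum_{u=s}^Bc_u^2\le2\ell_s$. Also $\sum_{u\ge s}u^{-2}\le2/s$. Hence
$$\sum_{u\le t}c_u=\sum_{s\le t}\sum_{u=s}^t\frac{c_u}{u}\le\sum_{s\le t}\sqrt{2\ell_s}\sqrt{2/s}. \qquad\square$$

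**Proof of Theorem 1.** Take $f^\circ=f(y_B)$. We may assume $f(x_B)>f^\circ$. Since $f(x_t)$ is nonincreasing, $\Delta_t>0$ and $\rho_t^2\le2E_t$ for all $t\le B$.

At step $t$, apply Lemma 1 with $y=y_{t-1}$, $\delta=\ell_t$, and $R=2r_t$. Put $\mathcal R=\sqrt{B\Pi_B(\ell)}$. Since $\sum_{t=s}^B1/t\le\log(eB/s)$, we have $\sum_tr_t/t\le\mathcal R$. Also $\sqrt{t\ell_t}\le r_t\le\mathcal R$, because $\ell$ is nonincreasing. Thus
$$\sum_t\ell_t\le\sum_tr_t^2/t\le\mathcal R^2 .$$
So $\bar E=\max_{t\le B}E_t$ satisfies
$$\bar E\le102\,\mathcal R^2+20\sqrt2\,\mathcal R\sqrt{\bar E}.$$
Solving gives $\bar E\le1000\,\mathcal R^2$. Since $B\Delta_B\le E_B$, this proves (2).

For (3), take $f^\circ=f(y)$, $\delta=0$, and $R=\sum_i\|h_i\|_i$ at every step. With $H=\log(eB)$, the same argument gives $\bar E\le25R^2H+10\sqrt2RH\sqrt{\bar E}$. Hence $\bar E\le250R^2H^2$. $\square$

### A.2 Proof of Theorem 2

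As in the constructions of Nemirovski & Yudin (1983), we hide information in the inactive pieces of a maximum. Write $x(i)$ for coordinate $i$. Call a function *$L$-regular* if it is nonnegative, convex, differentiable, and $L$-smooth along every coordinate line. A $1$-regular function satisfies (1) for $P_i=e_ie_i^\top$. Define
$$N(z)=\max\{\langle p,z\rangle:\ p\ge0,\ \|p\|_1^2+\|p\|_2^2\le2\}.$$

**Lemma 3 (Smooth maximum).** *Let finitely many pieces $\varphi_k$ be $L_k$-regular, and let $f=N((\varphi_k)_k)$. Then:*

(a) *$\max_k\varphi_k\le f\le\sum_k\varphi_k$, and $\nabla f=\sum_kp_k\nabla\varphi_k$ with $p_k\in[0,1]$.*

(b) *Deleting pieces with $\varphi_k(x)\le\frac12\max_j\varphi_j(x)$ changes neither $f(x)$ nor $\nabla f(x)$.*

(c) *$f$ is $5\sum_kL_k$-regular.*

*Proof.* $N$ is convex and nondecreasing, so $f$ is convex. Standard basis vectors are feasible, and every feasible $p$ has $p_k\le1$. This gives the bounds in (a). Where $f=0$, these bounds show that $f$ is differentiable with zero gradient.

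By homogeneity,
$$G(z):=\tfrac12N(z)^2=\max_{\pi\ge0}\{\langle\pi,z\rangle-\tfrac14\|\pi\|_1^2-\tfrac14\|\pi\|_2^2\}.$$
The penalty is $\frac12$-strongly convex, so the maximizer $\pi=\nabla G(z)$ is $2$-Lipschitz. Where $f>0$, the chain rule gives (a) with $p=\pi/f$.

Optimality reads $\pi_k=(2z_k-\|\pi\|_1)_+$, which forces $\|\pi\|_1\ge\max_jz_j$. So $\pi_k=0$ whenever $z_k\le\frac12\max_jz_j$. This proves (b).

Along a coordinate line, $(\varphi_k')^2\le2L_k\varphi_k\le2L_kf$. Almost everywhere on $\{f>0\}$,
$$ff''\le(f^2/2)''\le2\sum_k(\varphi_k')^2+\sum_k\pi_k\varphi_k''\le5f\sum_kL_k .$$
On that line, $f'$ is continuous and the zero set of $f$ is an interval, possibly empty. This proves (c). $\square$

We may assume $\ell_1>0$. Put $\ell_{B+1}=0$.

**Step 1: the path of the best optimizer.** Let $d_j=\sqrt{\ell_j}-\sqrt{\ell_{j+1}}$. For all $t\ge1$, define
$$b_t=\frac14\sum_{j=1}^B\frac{d_j}{\sqrt j}\,0.9^{(t-j/2)_+},\qquad s_t=b_1+\dots+b_t,\qquad s_0=0.$$
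Then $0.9b_t\le b_{t+1}\le b_t$. Define $\psi$ to vanish on $[s_\infty,\infty)$, with derivative $-b_1$ on $(-\infty,0]$, derivative $-b_t$ at $s_{t-1}$, and linear derivative between these points. Then $\psi$ is $0.1$-regular, a unit gradient step maps $s_{t-1}$ to $s_t$, and
$$\tfrac12\sum_{u\ge t}b_u^2\le\psi(s_{t-1})\le\sum_{u\ge t}b_u^2. \tag{7}$$
The sum $\sum_{u\ge t}0.81^{(u-j/2)_+}$ is always at most $6j$. For $j<t$, it is at most $6\cdot0.9^t$. Minkowski's inequality therefore gives, for $t\le B+1$,
$$\psi(s_{t-1})\le\tfrac6{16}\big(\sqrt{\ell_t}+\sqrt{0.9^t\ell_1}\big)^2\le\ell_t+0.9^t\ell_1. \tag{8}$$

Put $Q=\sum_{t\le B}b_{2t}\Lambda_t$. Keeping only $t\le\lceil j/4\rceil$ for each $j$ gives $Q\ge\frac1{20}\sum_jd_j\sqrt j\Lambda_j$. For $t\le j$, we have $\Lambda_t\le\Lambda_j+\log(j/t)$, so $\sum_{t\le j}\Lambda_t/\sqrt t\le6\sqrt j\Lambda_j$. Since $\sqrt{\ell_t}=\sum_{j\ge t}d_j$, these bounds yield
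$$Q^2/B\ge\Pi_{B,K}(\ell)/14400. \tag{9}$$

**Step 2: loss levels.** Put $D=10^{-7}Q^2/B$. Call $t\le B$ *heavy* if $b_{2t}\ge\frac Q{40}B^{-1/4}t^{-3/4}$. The other indices contribute at most
$$\frac Q{40}\int_0^1u^{-3/4}\log(e/u)\,du=\frac Q2$$
to $Q$. For heavy $t$, Eq. (7) gives
$$\psi(s_t)\ge\tfrac t2b_{2t}^2\ge8^3D\sqrt{B/t}. \tag{10}$$

Let $n=\min\{\lfloor\log_2K\rfloor,\ \lfloor\log_8(\psi(0)/D)\rfloor-1\}$. A heavy index exists, so $n\ge1$. Put $D_k=8^{n-k}D$ for $0\le k\le n$. For $k<n$, define $R_k>0$ by $\psi(R_k)=2D_k$.

Let $n_t$ count the $k<n$ with $R_k\ge s_t$. For heavy $t$, Eq. (10) gives
$$n_t\ge\min\{\lfloor\log_2K\rfloor,\ 1+\log_8\sqrt{B/t}\}\ge\Lambda_t/5 .$$
Consequently,
$$\sum_{k<n}R_k\ge\sum_tb_tn_t\ge Q/10. \tag{11}$$

**Step 3: the objective.** Label $2^n$ of the coordinates by $\{0,1\}^n$; the objective ignores the rest. Draw a label $i^\star$ uniformly. Let $\mathcal S_k$ be the set of labels sharing its first $k$ bits. Put
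$$X_k=\sum_{i\in\mathcal S_k}x(i),\qquad Z=X_0-x(i^\star),\qquad \zeta=Q/80 .$$
Let $f$ be the smooth maximum of
$$\varphi_0=\psi(X_0),\qquad \varphi_k=D_k(1-X_k/R_k)_+^2\ \ (1\le k<n),\qquad \varphi_*=D(Z_+/\zeta)^2 .$$

We check regularity. We have $D_0\le\psi(0)/8$ and $b_1^2\le0.2\,\psi(0)$. Hence $R_k\ge\psi(0)/(2b_1)\ge\sqrt{\psi(0)}$. The pieces therefore have constants
$$L_0=0.1,\qquad \sum_{k\ge1}L_k=\sum_{k\ge1}\frac{2D_k}{R_k^2}\le\frac1{28},\qquad L_*=\frac{2D}{\zeta^2}\le\frac{0.002}B .$$
Their sum is below $1/5$, so $f$ is $1$-regular.

At $x=se_{i^\star}$ with $s\ge0$, every other piece is at most $\varphi_0/2$. By Lemma 3, optimizer $i^\star$ follows $y_t=s_te_{i^\star}$ with loss $\psi(s_t)$, and $\min f=0$. Eq. (8) gives the required curve.

**Step 4: the router wastes movement.** Fix the router's internal randomness. Let $\tilde x_q$ be its run on the smooth maximum without $\varphi_*$. All remaining pieces are nonincreasing in each coordinate. So the coordinates of $\tilde x_q$ are nonnegative and nondecreasing, and $\varphi_j(\tilde x_q)\le D_j$ for $j\ge1$.

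For $k<n$, let $\tau_k$ be the first $q\le B$ with $\max_{j\le k}\varphi_j(\tilde x_q)\le2D_{k+1}$, or $\infty$ if there is none. Before $\tau_k$, Lemma 3(b) deletes all pieces with $j>k$. Hence $\tau_k$ and $\tilde x_{\tau_k}$ depend only on the first $k$ bits of $i^\star$.

If $\tau_k<\infty$, then $\varphi_k\le D_k/4$ at that time, which implies $X_k\ge R_k/2$. The next bit splits $\mathcal S_k$ into two halves, one of which has coordinate sum at least $R_k/4$. Designate such a half by a fixed rule. If $\tau_k=\infty$, designate the half with next bit $0$.

Let $\chi_k$ indicate that $i^\star$ is outside the designated half. The $\chi_k$ are independent fair coins. By symmetry, with probability at least $1/2$,
$$\sum_k\chi_kR_k\ge\tfrac12\sum_kR_k .$$
Work on this event. If $\max_{j<n}\varphi_j(\tilde x_q)\le2D$, then every $\tau_k\le q$. The sets $\mathcal S_k\setminus\mathcal S_{k+1}$ are disjoint and exclude $i^\star$, so (11) then gives
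$$Z(\tilde x_q)\ge\sum_k\chi_kR_k/4\ge\zeta .$$

Thus, as long as $Z(\tilde x_q)<\zeta$, we have $\max_j\varphi_j>2D>2\varphi_*$. The piece $\varphi_*$ is then invisible, and the true run takes the same step as $\tilde x$. It follows that either $f(x_B)>2D$, or $Z(x_q)\ge\zeta$ for some $q\le B$.

**Step 5: the movement cannot be undone.** By Lemma 3(a), $\partial_if\le L_*Z_+$ for every $i$. A soft step therefore lowers $Z$ by at most $L_*Z_+$. In the second case above, $Z(x_B)\ge(1-BL_*)\zeta\ge0.99\zeta$, and so $f(x_B)\ge0.98D$.

Averaging over the router's randomness, some label $i^\star$ has $\mathbb Ef(x_B)\ge0.49D$. By (9), this is at least $3\cdot10^{-12}\,\Pi_{B,K}(\ell)$. By (8), for $B\ge400$,
$$f(y_B)\le0.9^B\ell_1\le B\,0.9^B\,\Pi_{B,K}(\ell)\le10^{-12}\,\Pi_{B,K}(\ell).$$
This proves (4). $\square$

### A.3 Extension to stochastic gradients: proof of Theorem 3

The weight doubling is in the spirit of Streeter & McMahan (2012). Step 5 uses the last-iterate argument of Zamani & Glineur (2023) and Liu & Zhou (2024).

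For $M\succeq0$, write $\|v\|_M^2=v^\top Mv$, and define the dual quantity
$$|v|_M^2=\sup_u\{2\langle u,v\rangle-\|u\|_M^2\}.$$
It equals $v^\top M^\dagger v$ on the range of $M$ and is infinite elsewhere. It decreases as $M$ increases. For $M=\sum_iw_iA_i$ with $A_i\succeq0$, the definition gives
$$\Big|\sum_iw_iA_iv_i\Big|_M^2\le\sum_iw_i\|v_i\|_{A_i}^2. \tag{12}$$

By convexity, every blend $M$ satisfies (1). For $x^+=x-Mg$, this reads
$$f(x^+)\le f(x)-\tfrac12\|\nabla f(x)\|_M^2+\tfrac12\|\xi\|_M^2. \tag{13}$$
Suppose $M$ and $z$ are fixed before $g$ is revealed, and $|x-z|_M<\infty$. Expanding $|x^+-z|_M^2$ and using (13) and convexity gives, conditionally on the past,
$$\mathbb E\big[f(x^+)+\tfrac12|x^+-z|_M^2\big]\le f(z)+\tfrac12|x-z|_M^2+\mathbb E\|\xi\|_M^2. \tag{14}$$

An *epoch* is a maximal run of learning steps with the same radius $\lambda$. It starts with $\sum_jw_j\le3/8$ and all $w_j\ge1/(8K)$. The weights in use sum to at most one, and the matrix $M_q$ used at step $q$ is $\mathcal F_q$-measurable. Damping ensures that $\|\xi_q\|_{P_j^\lambda}^2$ and $\|\xi_q\|_{M_q}^2$ are at most $\varepsilon^2\lambda^2/T$. The doublings of $w_j$ cut an epoch into *$j$-segments*. There are at most $J=\log_2(16K)$ nonempty ones.

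**Step 1: gradient sizes.** Consider an epoch with radius $\lambda$. Sum (13) from time $0$, and use $F\le\varepsilon^2\lambda^2$. Within the epoch,
$$f(x_q)-f^\star\le\tfrac32\varepsilon^2\lambda^2,\qquad \sum_q\|g_q\|_{M_q}^2\le8\varepsilon^2\lambda^2 .$$
By (1), $\|\nabla f(x)\|_j^2\le2(f(x)-f^\star)$, so $\|g_q\|_{P_j^\lambda}\le\lambda$. Hence $\|S_j\|_{P_j^\lambda}\le2\lambda$ at all times, including just before $S_j$ is cleared.

**Step 2: distances.** Let the epoch start at $x'$ with matrix $M'$. Grouping gradients by segments gives $x_{q+1}-x'=-\sum_jw_jP_j^\lambda v_j$, where $w_j$ are the weights used at step $q$ and
$$\|v_j\|_{P_j^\lambda}\le2\lambda(1+\tfrac12+\tfrac14+\cdots)=4\lambda .$$
By (12), $|x_{q+1}-x'|_{M_q}\le4\lambda$.

We claim that all iterates up to $x'$ lie within $\lambda/20$ of $x_0$ in $|\cdot|_{M'}$. This is trivial for the first epoch. When it holds, the growth of $M$ within the epoch implies
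$$|x-x_0|_M\le5\lambda\quad\text{for the current }M,\lambda\text{ and every iterate }x\text{ so far}. \tag{15}$$
After an overflow, the new matrix is at least one eighth of the last one used. Since $5\sqrt8\,\lambda\le300\lambda/20$, the claim passes to the next epoch.

**Step 3: regret within an epoch.** Fix a point $y$ with $R=|y-x_0|_{P_i}<\infty$. Then
$$|y-x_0|_{P_i^\lambda}\le R_\lambda:=R\Big(1+\frac{\sigma_i\sqrt T}{\varepsilon\lambda}\Big).$$
All sums in this step range over the epoch. Write $M_q=\sum_{p\le q}A_p$, where the first $A_p$ is $M'$ and the others are $M_p-M_{p-1}\succeq0$. Put $G_p=\sum_{q\ge p}g_q$ and $\Theta^2=\sum_p\|G_p\|_{A_p}^2$. Expanding the squares gives
$$\sum_q\langle g_q,x_q-x'\rangle=\tfrac12\sum_q\|g_q\|_{M_q}^2-\tfrac12\Theta^2 .$$
Let $G$ be the sum of all gradients in the epoch. By Step 2,
$$\langle G,x'-x_0\rangle\le\Theta\lambda/20\le\Theta^2/4+\lambda^2/400 .$$
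Splitting $G$ into $i$-segments gives $\langle G,x_0-y\rangle\le2J\lambda R_\lambda$. Adding these and using Step 1,
$$\sum_q\langle g_q,x_q-y\rangle\le\frac{\lambda^2}{256}-\frac{\Theta^2}4+2J\lambda R_\lambda. \tag{16}$$

Suppose the epoch overflows. Take an index $j$ that was doubled, with weight $w_j$ just before the reduction. Let its last completed segment be $p,\dots,p'-1$. Then $\|G_p-G_{p'}\|_{P_j^\lambda}\ge\lambda$. The matrix $A_p$ contains $P_j^\lambda$ with coefficient at least $w_j/4$. So does $A_{p'}$, unless $p'$ lies beyond the epoch, in which case $G_{p'}=0$.

Thus $j$ contributes at least $w_j\lambda^2/8$ to $\Theta^2$. The doubled weights total more than $5/8$, so $\Theta^2\ge5\lambda^2/64$. In an epoch that overflows, the right side of (16) is therefore at most $-\lambda^2/64+2J\lambda R_\lambda$.

**Step 4: the radius stays small.** Put $\delta=f(y)-f^\star$. Let $\lambda_y$ be the least $\lambda\ge\sqrt F/\varepsilon$ with
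$$2J\lambda R_\lambda+T\delta\le\lambda^2/128 .$$
This inequality persists for larger $\lambda$, and
$$\lambda_y^2\le C\big(F+T\delta+J^2R^2+JR\sigma_i\sqrt T\big).$$

Consider an epoch with $\lambda\ge\lambda_y$, so that $R_\lambda\le\lambda$. Convexity gives $\langle\nabla f(x_q),x_q-y\rangle\ge-\delta$. By Step 3, an overflow requires
$$\sum_q\langle\xi_q,x_q-y\rangle\le-\lambda^2/128 .$$
The left side is a stopped martingale with at most $T$ increments. By (15), each has absolute value at most $6\varepsilon\lambda^2/\sqrt T$. Conditionally on the start of the epoch, Chebyshev's inequality bounds the overflow probability by $(768\varepsilon)^2\le1/(2\cdot300^2)$.

Hence the final radius $\bar\lambda$ satisfies $\mathbb E\bar\lambda^2\le C\lambda_y^2$. The same argument with $y=x_0$, for which $\lambda_y^2\le CTF$, shows that the expected number of epochs is at most $C\log B$.

Now sum (16) over epochs and take expectations. The noise terms have mean zero, and the radii grow geometrically. By convexity, $\bar x=\frac1T\sum_{q<T}x_q$ satisfies
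$$\mathbb Ef(\bar x)-f^\star\le\frac CT\big(\lambda_y^2+JR\sigma_i\sqrt T\log B\big). \tag{17}$$

**Step 5: the last iterate.** Put $n=B-T$. Define an auxiliary point $z$, initially $\bar x$. When $k$ steps remain, update it to $z^+=z+(x^+-z)/k$. Consider
$$\Psi=f(z)+\frac n{2k^2}|x-z|_M^2 .$$
After the last step $z=x_B$, and we set $\Psi=f(x_B)$.

We have $f(z^+)\le f(z)+(f(x^+)-f(z))/k$ and $x^+-z^+=\frac{k-1}k(x^+-z)$. Applying (14) with matrix $(k/n)M$ shows that each step raises $\Psi$ by at most $\varepsilon^2\bar\lambda^2/(Tn)$ in conditional expectation. By (15), $|x_T-\bar x|_M\le10\bar\lambda$. Therefore
$$\mathbb Ef(x_B)\le\mathbb Ef(\bar x)+C\,\mathbb E\bar\lambda^2/B .$$
Combining this with (17) and the arithmetic–geometric mean inequality,
$$\mathbb Ef(x_B)-f^\star\le C\Big(\delta+\frac{F+J^2R^2}B+\sigma_i^2\log^2B\Big). \tag{18}$$

**Step 6: choosing $y$.** Apply (14) along the run of optimizer $i$, with $M=P_i$ and $z=y_s$. For $t>s$,
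$$\mathbb E|y_t-y_s|_{P_i}^2\le2(t-s)(\ell_{s+1}+\sigma_i^2).$$
Let $2^m\le B<2^{m+1}$, and take the deterministic point $y=\mathbb E\,y_{2^m-1}$. Recall that $r_B=\sum_{t\le B}\sqrt{\ell_t/t}$. Jensen's inequality and the monotonicity of $\ell$ give
$$\delta\le\ell_{2^m}\le\frac{2r_B^2}B,\qquad R\le\sum_{k<m}\sqrt{2^{k+1}(\ell_{2^k}+\sigma_i^2)}\le C\big(r_B+\sigma_i\sqrt B\big).$$
Substituting into (18) proves (5). $\square$

### A.4 Scaling laws and necessity results

**Proof of Corollary 1.** Let $\ell_t=t^{-\alpha}$. In the three cases, integral comparison shows that $\Pi_B(\ell)$ has order $B^{-\alpha}$, $\log^4B/B$, and $\log^2B/B$. Likewise, $r_B^2/B$ has order $B^{-\alpha}$, $\log^2B/B$, and $1/B$.

The price is monotone in the curve, and $f(y_B)-f^\star\le\ell_B\le\Pi_B(\ell)$. So Theorem 1 gives the upper bounds when $\alpha<1$ or $K\ge B$. Theorem 3 with $F=1$ and $\sigma_i=0$ gives the others.

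For the lower bounds, apply Theorem 2 to $c_\alpha t^{-\alpha}$, with $c_\alpha$ chosen so that $c_\alpha(t^{-\alpha}+0.9^t)\le t^{-\alpha}$ for all $t$. To bound $\Pi_{B,K}$ from below:

- For $\alpha<1$, use $\Lambda_t\ge1$.
- For $\alpha=1$, use $\Lambda_t\ge\Lambda/2$ when $t\le\sqrt B$.
- For $\alpha>1$, keep only the term $t=1$. $\square$

**Proof of Proposition 1.** Take $P_i=e_ie_i^\top$, $x_0=0$, and $\eta=1/(2B)$. With $v=1-x(1)-x(2)$, define
$$f(x)=\frac{1-\eta}2v^2+\frac\eta2x(2)^2 .$$
Both optimizers are stable. Optimizer 1 multiplies $v$ by $\eta$ and leaves $x(2)=0$, which gives the stated curve.

Swapping the coordinates does not change the first value or gradient. So we may assume that the router starts with optimizer 2 with probability at least $1/2$. After that step, $x(2)=1-\eta$ and $v=\eta$.

Optimizer 2 maps $(v,x(2))$ to $\big(\eta(v+x(2)),\,(1-\eta)(v+x(2))\big)$. Hence $v$ stays nonnegative, and no step multiplies $x(2)$ by less than $1-\eta$. At the end, $x(2)\ge(1-\eta)^B\ge1/2$, so $f(x_B)\ge1/(16B)$ on this event. $\square$

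**Proof of Proposition 2.** Use coordinates $(s_i,z_i)_{i\le K}$, start at zero, and let $P_i$ project onto $(s_i,z_i)$. The noise is an independent uniform $\pm\sigma$ in each $z$-coordinate.

Put $\mu=\sigma/\sqrt K$ and $h(u)=\int_0^u\min\{v_+,\mu\}\,dv$. Draw $i^\star$ uniformly. Set $a_{i^\star}=K^2$, and $a_i=1$ otherwise. Define
$$f=\sum_ih(a_i\mu-s_i)+\tfrac12\sum_iz_i^2 .$$

Under optimizer $i^\star$, its own $h$-term is at most $K\sigma^2$ and vanishes after $K^2$ steps. The remaining terms total at most $\sigma^2$. This gives the stated curve.

Once a hard router has used optimizer $i$, we have $|z_i|=\sigma$ forever. Until it uses $i^\star$, its observations do not distinguish $i^\star$ from the other unused indices. So with probability at least $1/2$, $i^\star$ is not among the first $\lfloor K/2\rfloor$ distinct optimizers it uses.

On this event there are two cases. If $i^\star$ is never used, the loss is at least $h(K^2\mu)\ge K\sigma^2/2$. Otherwise at least $K/2$ optimizers are used, and the loss is at least $K\sigma^2/4$. Averaging over $i^\star$ gives an instance with $\mathbb Ef(x_B)\ge K\sigma^2/8$. $\square$
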